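# A Short Proof of the Dirichlet Cell Theorem for the Penalized Frame Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

The Penalized Frame Potential selects cluster prototypes for finitely many data vectors on the real unit sphere. The central theorem of Springer's dissertation ([Spri 13], Theorem 4.8) states that, for a positive regularization parameter, no vector of a local minimizer lies on the boundary of a Dirichlet cell of the data. We prove this in a few lines by rotating all prototypes simultaneously. The frame potential is constant under this motion and drops out. What remains is one derivative in one real variable.

The proof applies unchanged to every rotation invariant potential. For global minimizers in dimension at least two, the same motion gives an explicit distance from the cell boundaries, valid for all positive values of the parameter.

## 1 Introduction

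Short time series, such as those from gene expression experiments, can be clustered by normalizing them to unit vectors $y_1,\dots,y_N\in\mathbb R^d$ and assigning each to one of $m$ unit prototypes $\Theta=\{\theta_k\}_{k=1,\dots,m}$. The prototypes should be well spread and also close to the data $Y=\{y_1,\dots,y_N\}$. Building on an idea of Benedetto, Czaja and Ehler ([Bene 10]), Springer, Ickstadt and Stöckler ([Spri 11]) balance these aims by minimizing the Penalized Frame Potential

$$
\mathrm F_\alpha(\Theta,Y)=\frac d{m^2}\,\mathrm{TFP}(\Theta)+\alpha\Big(m+1-\sum_{k=1}^m\max_{1\le j\le N}\langle y_j,\theta_k\rangle\Big),
\tag{1.1}
$$

where TFP is the Total Frame Potential.

The maxima in (1.1) have kinks along the boundaries of the Dirichlet cells of the data. Springer showed that, for $\alpha>0$ and $m>d$, local minimizers avoid these boundaries ([Spri 13], Theorem 4.8). His proof, the only earlier one known to us, moves a single prototype along a descent direction obtained from the gradient of $\mathrm F_\alpha$. We move the whole family rigidly, so that the frame potential need not be differentiated or estimated. Our proof does not need $m>d$ and relies on no result from [Spri 13] or from frame theory.

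Section 2 fixes the notation. Section 3.1 contains the proof and a comparison with the original one, and Section 3.2 adds the bound for global minimizers. Section 4 credits related ideas, and Section 5 closes with an open question.

## 2 Frame Potential and Dirichlet Cells

Let $d,m,N\ge1$, let $\mathcal S^{d-1}$ be the unit sphere of $\mathbb R^d$, and let $y_1,\dots,y_N\in\mathcal S^{d-1}$. As in [Spri 13], the data are taken to be pairwise distinct, since repetitions do not affect (1.1). Minimizers of $\mathrm F_\alpha(\cdot,Y)$ are taken over $(\mathcal S^{d-1})^m$.

**Definition 2.1** ([Bene 03]). *The Total Frame Potential of $\Theta\in(\mathcal S^{d-1})^m$ is*

$$
\mathrm{TFP}(\Theta)=\sum_{k,\ell=1}^m\langle\theta_k,\theta_\ell\rangle^2 .
$$

Benedetto and Fickus introduced this functional and showed that, for $m\ge d$, its minimizers are the finite unit norm tight frames (FUNTFs). For us it only matters that TFP is a function of the inner products.

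**Definition 2.2.** *A vector $y\in Y$ is nearest to $\theta\in\mathcal S^{d-1}$ if $\langle y,\theta\rangle=\max_j\langle y_j,\theta\rangle$. The Dirichlet cell $D_j$ consists of all $\theta\in\mathcal S^{d-1}$ to which $y_j$ is nearest. Its boundary relative to $\mathcal S^{d-1}$ is denoted by $\partial D_j$.*

We write

$$
M(\Theta)=\sum_{k=1}^m\max_{1\le j\le N}\langle y_j,\theta_k\rangle,
\qquad R\Theta=\{R\theta_k\}_{k=1,\dots,m}.
$$

An orthogonal matrix $R$ preserves the sphere and all inner products. Hence

$$
\mathrm F_\alpha(R\Theta,Y)-\mathrm F_\alpha(\Theta,Y)=\alpha\big(M(\Theta)-M(R\Theta)\big).
\tag{2.1}
$$

## 3 Analysis of the Minimizers

### 3.1 Local Minima and Cell Boundaries

**Theorem 3.1** ([Spri 13], Theorem 4.8, stated there for $m>d$). *Let $\alpha>0$ and let $\Theta$ be a local minimizer of $\mathrm F_\alpha(\cdot,Y)$. Then each $\theta_\ell$ has exactly one nearest data vector, and $\theta_\ell\notin\partial D_j$ for all $\ell$ and $j$.*

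*Proof.* For each $k$, choose any $x_k\in Y$ nearest to $\theta_k$. Let $A\in\mathbb R^{d\times d}$ be skew-symmetric, so that $e^{tA}$ is orthogonal. By (2.1) and local minimality, we have for small $|t|$

$$
\sum_k\langle x_k,e^{tA}\theta_k\rangle\;\le\;M(e^{tA}\Theta)\;\le\;M(\Theta)\;=\;\sum_k\langle x_k,\theta_k\rangle .
$$

The left-hand side therefore has a local maximum at $t=0$, and its derivative vanishes there:

$$
\sum_k\langle x_k,A\theta_k\rangle=0 .
\tag{3.1}
$$

Now let $y$ and $z$ both be nearest to $\theta_\ell$. Then $v=y-z$ is orthogonal to $\theta_\ell$, so the skew-symmetric matrix $A=v\theta_\ell^T-\theta_\ell v^T$ maps $\theta_\ell$ to $v$. Apply (3.1) once with $x_\ell=y$ and once with $x_\ell=z$, keeping the other $x_k$ fixed. Subtraction gives

$$
0=\langle v,A\theta_\ell\rangle=\|v\|^2 .
$$

Thus $y$ is the only data vector nearest to $\theta_\ell$. By continuity, the same holds for all points in a neighborhood of $\theta_\ell$. This neighborhood lies in the cell of $y$ and meets no other cell, so $\theta_\ell$ lies on no boundary. □

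Because the nearest data vectors are locally constant, we also recover the differentiability statement of [Spri 13], Corollary 4.10.

**Corollary 3.2.** *For $\alpha>0$, the function $\mathrm F_\alpha(\cdot,Y)$ agrees with a polynomial in a neighborhood of each local minimizer.*

The frame potential entered the proof only through (2.1), and only for the rotations $e^{tA}\in SO(d)$. The same lines therefore prove the following.

**Corollary 3.3.** *Let $\Omega\subseteq(\mathcal S^{d-1})^m$ and $E:\Omega\to\mathbb R$ satisfy $R\Theta\in\Omega$ and $E(R\Theta)=E(\Theta)$ for all $\Theta\in\Omega$ and $R\in SO(d)$. For $\alpha>0$, the conclusions of Theorem 3.1 hold for every local minimizer of $E-\alpha M$ on $\Omega$.*

**Remark 3.4.** (1) The proof in [Spri 13] starts from the gradients of TFP and $\mathrm F_\alpha$ (equation (2.11) and Lemma 4.7 there). It selects a smooth branch with non-radial gradient, projects this gradient onto the tangent space, takes a step, normalizes the result, and controls the errors by a Taylor expansion. None of these steps occurs above. The two proofs share the idea of comparing two choices of a nearest data vector.

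(2) The original argument can be condensed by quoting the Lagrange multiplier rule for each branch. That version still needs the differentiability of the potential, and it leaves the tangent step to the quoted rule. The proof above uses neither.

(3) The function $E$ in Corollary 3.3 need not even be continuous. For $m\ge2$, it may be the non-smooth maximal frame correlation $\max_{k<\ell}|\langle\theta_k,\theta_\ell\rangle|$. One may also take $E=0$ on the set $\Omega$ of FUNTFs, where no single vector can be perturbed without leaving $\Omega$. △

### 3.2 Global Minima and Distance from the Boundaries

A global minimizer can be compared with all of its rotations, large ones included. This gives a quantitative supplement to Theorem 3.1.

**Proposition 3.5.** *Let $d\ge2$, $\alpha>0$, and let $\Theta$ be a global minimizer of $\mathrm F_\alpha(\cdot,Y)$. If $y\in Y$ is nearest to $\theta_\ell$, then*

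$$
\langle y-z,\theta_\ell\rangle\;\ge\;\frac{\|y-z\|^2}{2m}\qquad\text{for all } z\in Y.
\tag{3.2}
$$

*Proof.* Put $v=y-z$ and choose a two-dimensional subspace $U$ containing $\theta_\ell$ and $v$. Identify $U$ with $\mathbb C$ by a linear isometry such that $\theta_\ell=1$. Then $\operatorname{Re}v=\langle v,\theta_\ell\rangle\ge0$. Let $P$ be the orthogonal projection onto $U$. For $|\omega|=1$, let $R_\omega$ be multiplication by $\omega$ on $U$ and the identity on $U^\perp$.

Choose $x_k\in Y$ nearest to $\theta_k$, with $x_\ell=y$. Then

$$
\sum_k\langle x_k,R_\omega\theta_k\rangle=c+\operatorname{Re}(\bar\omega b),
\qquad b=\sum_k (Px_k)\,\overline{(P\theta_k)},
$$

where $c$ does not depend on $\omega$, and $|b|\le m$. Replacing $x_\ell$ by $z$ changes this sum to $c+\operatorname{Re}(\bar\omega(b-v))$. By (2.1) and global minimality, both sums are at most $M(R_\omega\Theta)\le M(\Theta)=c+\operatorname{Re}b$. Maximizing each over $\omega$ yields

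$$
|b|\le\operatorname{Re}b\qquad\text{and}\qquad|b-v|\le\operatorname{Re}b .
$$

The first inequality shows that $b$ is real with $0\le b\le m$. Squaring the second then gives $|v|^2\le2b\operatorname{Re}v\le2m\langle v,\theta_\ell\rangle$. □

For $z\neq y$, inequality (3.2) says that $\theta_\ell$ has Euclidean distance at least $\|y-z\|/(2m)$ from the hyperplane bisecting $y$ and $z$. These hyperplanes cover the boundary of the cell of $y$.

## 4 Related Problems

On the rotations of a fixed family, minimizing $\mathrm F_\alpha$ with $\alpha>0$ amounts to aligning that family with the data. Several of our ingredients are familiar from such alignment problems. Bounding the objective by freezing the nearest neighbors underlies the iterative closest point method of Besl and McKay ([Besl 92]). Equation (3.1), taken over all skew-symmetric $A$, says that $\sum_kx_k\theta_k^T$ is symmetric. This is the classical stationarity condition of the orthogonal Procrustes problem ([Scho 66]). Optimizing a planar rotation through the modulus of a complex correlation, as in Proposition 3.5, is also standard; see Section 4.2 of [Bhat 26]. Springer himself uses the orthogonal invariance of TFP for a different purpose, namely to solve a relaxed problem with a fixed data matrix ([Spri 13], Theorem 5.8).

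Similar phenomena are known for $k$-means, where the cells belong to the prototypes instead of the data. Li, Metel and Takeda ([Li 25]) show that a locally optimal solution with distinct centers has no ties. Telgarsky and Vattani ([Telg 10]) obtain a separation from the cell boundaries by reassigning one point and re-optimizing the centers. Proposition 3.5 follows the same pattern, with a rotation in place of the centers.

## 5 Discussion and Outlook

Springer's theorem holds because the potential is unaffected by a common rotation, while a tie always allows some rotation to improve the fit to the data. One question about the quantitative version is left open here.

(Q1) For $m=1$, a global minimizer satisfies $\theta_1=y$, and equality holds in (3.2). What is the best constant in (3.2) for $m>d$?
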